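\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\tg}{\tilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Price of Laziness: Rounds versus Samples\\ in Non-Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minibatch method draws $T$ noisy gradients in $S$ rounds, using one query point per round. Minimizing a Lipschitz convex function in dimension $d$ to high accuracy takes about $d$ rounds even without noise. It also takes at least about $\rho^2$ samples, where $\rho$ is the ratio of noise to accuracy. We prove that these two classical bounds cannot be met together. A method with $\tO(d)$ rounds needs $\tOm(d\rho^2)$ samples, which is tight, and even with unlimited rounds the oracle complexity can exceed $d+\rho^2$ by a power of $d$. We also give an online to offline conversion with adaptive minibatch sizes that lowers the known bound $\tO(d+d\rho^2)$ to $\tO(d+d\rho+\rho^2)$. Among methods that tolerate slightly inexact subgradients, as regret-based methods do, we determine the whole trade-off between $S$ and $T$ up to logarithms whenever the noise has effective rank $r\ge\sqrt d$. At high accuracy, the largest minibatch that such a method can use without wasting samples is $\tilde\Theta(Tr/d^2)$.
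\end{abstract}

\section{Introduction}

How large can a minibatch be before it wastes samples? Consider a convex function with $G$-bounded subgradients on a set of diameter $D$, observed through gradient noise of variance $\sigma^2$. Reaching accuracy $\eps$ requires $\Omega(\rho^2)$ samples, where
\[
\rho:=\sigma D/\eps .
\]
It also requires as many rounds as the noiseless problem does. In the dimension-free theory these are the only obstacles. Minibatch SGD, accelerated if the function is smooth, meets both bounds at once \citep{lan,dekel}.

\citet{levy} asked for a principled choice of minibatch sizes that does not rely on smoothness. His LazySGD converts an online learner into an offline method and stalls at points where the gradient is small. It keeps the sample complexity of SGD up to logarithms, but on a non-smooth function the gradients may never become small, and then it hardly stalls. Yet there appears to be much room for laziness. Without noise, the center of gravity method needs only $O(d\log(GD/\eps))$ rounds \citep{levin,newman}. One would therefore expect $\tO(d)$ rounds and $\tO(d+\rho^2)$ samples to suffice, with minibatches of size about $T/d$. \citet{mosz} proved the sample bound for isotropic noise. Under a variance bound alone they obtained $\tO(d+d\rho^2)$, and left open whether the extra factor $d$ can be removed.

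We show that the expected bounds are false, and we identify the term they miss. Write $\nu^2$ for the largest variance of the noise in a single direction and $r=\sigma^2/\nu^2$ for its effective rank.

\paragraph{Noise and dimension do not add.}
For an unbiased oracle with bounded noise, any method with $\tO(d)$ rounds needs $\tOm(d\rho^2)$ samples, and any method with $\tO(\rho^2)$ samples needs $\tOm(d^{13/11})$ rounds. The obstruction persists if rounds are free. At $\rho=\sqrt d$, every method needs $\tOm(d^{15/13})$ oracle calls, although $d+\rho^2=2d$ (Thm.~\ref{thm:exact}, Cor.~\ref{cor:variance}). These bounds allow randomization and adaptive minibatch sizes.

\paragraph{A lazier method.}
For every $k\ge1$, Algorithm~\ref{alg} uses
\[
S=\tO(kd)\ \text{ rounds}\qquad\text{and}\qquad
T=\tO\Big(kd+\rho^2+\frac{d\,\nu^2D^2}{k\,\eps^2}\Big)\ \text{ samples}
\]
(Thm.~\ref{thm:upper}). The Lipschitz constant enters only through logarithms. Under a variance bound alone, a suitable $k$ gives $T=\tO(d+d\rho+\rho^2)$.

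\paragraph{The trade-off for robust methods.}
A guarantee obtained by bounding linearized regret survives when subgradients are replaced by $(\eps/10)$-subgradients. Call a method with this property \emph{robust}. SGD, LazySGD and Algorithm~\ref{alg} are all robust. For $r\ge\sqrt d$ we show that a robust method with substantially fewer rounds than SGD must satisfy
\[
S\cdot T=\tOm\big(d^2\nu^2D^2/\eps^2\big),
\]
so Algorithm~\ref{alg} is optimal along the entire curve (Thm.~\ref{thm:inexact}, Cor.~\ref{cor:tight}). Polynomial gaps remain for smaller $r$, and for non-robust methods with many more than $d$ rounds.

\medskip
The lower bounds come from a narrow valley $\{(u,v):v=Vu\}$, where $u$ has few coordinates and $v$ has many. An exact gradient on the side of the valley reveals a whole row of $V$, so about $d$ well-placed queries determine the valley. Noise on the $u$-coordinates hides these rows. A method must then spend about $d$ new rounds to find the valley again whenever it moves $u$ in a new direction, and we force it to make many such moves.

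Section~\ref{sec:upper} presents the method and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:cons} draws the consequences for minibatch sizes, and Section~\ref{sec:disc} lists what remains open. Complete proofs are in the appendix.

\subsection{Related Work}

The separate lower bounds on rounds and on samples go back to \citet{ny}; see also \citet{agarwal} and \citet{braun}. For smooth objectives, \citet{jilan} attain the dimension-free bounds on both with adaptive minibatches and unknown parameters. \citet{orabona} extends Levy's conversion to H\"older smooth functions, and \citet{bullins} exhibit geometries in which noiseless offline optimization is faster than online learning. The closest work to ours is that of \citet{mosz}, discussed above. Their isotropic case corresponds to $r\approx d$, where our additional term is absorbed by the classical ones.

Our hard functions follow a pattern that \citet{mssv} introduced for memory lower bounds. There, an $\ell_\infty$ penalty built from a random matrix hides a chain function of \citet{nem94}, and progress requires robustly independent queries. In our setting memory is unlimited, and noise is what keeps the matrix unknown. We also use variants of the wall function of \citet{bubeck}. Our algorithm combines continuous exponential weights \citep{cover,hak} with a soft form of the center of gravity cut.

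Parallel methods that spread a batch over many different points \citep{duchi,resque} measure depth differently from us. Our bounds on the total number of samples apply to them, but our bounds on rounds do not bound their depth.

\subsection{Preliminaries}

\paragraph{Notation:} The norm $\|\cdot\|$ is Euclidean and $[a]_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. A tilde hides powers of the logarithms of $d,k,T$ and $GD/\eps$. We assume $\nu\le\sigma\le G$, $r\le d$ and $\eps\le GD$.

\paragraph{Setup:} The domain $\K\subset\R^d$ is a known convex body of diameter $D$. The objective $f$ is convex and $G$-Lipschitz, with minimizer $x^*\in\K$. In each \emph{round} the method names a point $x$. The oracle fixes a vector $g$ with $\|g\|\le G$ and
\begin{equation}\label{eq:oracle}
f(y)\ge f(x)+\ip{g}{y-x}-\eta\qquad\text{for all }y\in\K .
\end{equation}
The method then draws one or more i.i.d.\ \emph{samples} $g+\xi$, deciding adaptively when to stop. The noise satisfies
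\[
\E\xi=0,\qquad \E\|\xi\|^2\le\sigma^2,\qquad \E\,\xi\xi^\top\preceq\nu^2I .
\]
A variance bound alone is the case $\nu=\sigma$. The oracle is \emph{exact} if $\eta=0$ and $g$ is a fixed function of $x$. It is \emph{$\eta$-inexact} if $g$ may be any vector as above, chosen in view of the history \citep[compare][]{dgn}.

A method with budget $(S,T)$, where $S\le T$, uses at most $S$ rounds and $T$ samples. It \emph{succeeds} if for every $f$ and every exact oracle its output is $\eps$-optimal with probability at least $2/3$. It is \emph{robust} if the same holds for every $(\eps/10)$-inexact oracle.

\subsubsection{Exponential weights}
Fix $x_0\in\K$. Given convex losses $\ell_1,\ell_2,\dots$, define densities on $\K$ by
\begin{equation}\label{eq:ew}
\mu_s(x)\propto\exp\Big(-\frac{d}{2D^2}\|x-x_0\|^2-\sum_{i<s}\ell_i(x)\Big).
\end{equation}
We use the following standard regret bound.

\begin{lemma}\label{lem:ew}
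If $\ell_s$ is $L_s$-Lipschitz, then for all $t\ge1$ and $\kappa\in(0,1)$,
\[
\sum_{s=1}^t\Big(-\log\E_{\mu_s}e^{-\ell_s}-\ell_s(x^*)-\kappa DL_s\Big)\le \frac d2+d\log\frac1\kappa .
\]
\end{lemma}

\section{Lazy Exponential Weights (LazyEW)}\label{sec:upper}

Let $z_s$ be the mean of $\mu_s$. Define the \emph{width} $|g|_s$ of a vector $g$ as the standard deviation of $\ip gx$ for $x\sim\mu_s$. A gradient of small width causes little regret when used as a linear loss, and its noise averages out over the rounds. A gradient of large width is better used to cut away a constant fraction of $\mu_s$. Noise in a cut does not average out, so a cut needs a large minibatch. Algorithm~\ref{alg} separates the two cases at a threshold $\tau$. Its parameters are
\begin{gather*}
\tau=400\sqrt k\,\eps,\quad \lambda=\frac{\eps}{800\tau^2},\quad \kappa=\frac{\eps}{32GD},\quad H=\frac d2+d\log\frac1\kappa,\quad N=\Big\lceil\frac{4H}{\lambda\eps}\Big\rceil,\\
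b=\Big\lceil\frac{16\sigma^2D^2}{d\tau^2}\Big\rceil,\qquad B=\max\Big\{b,\Big\lceil\frac{(800\nu D)^2}{\tau^2}\Big\rceil\Big\},\qquad \delta=\min\{\lambda\eps,\kappa\},
\end{gather*}
and $J$, the least odd integer above $8\log(1/\delta)$.

\begin{algorithm}[t]
\caption{Lazy Exponential Weights ($\text{LazyEW}_k$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: set $\K$, bounds $G,\sigma,\nu$, accuracy $\eps$, parameter $k\ge1$
\FOR{$s=1,2,\dots$ until $N$ linear rounds have occurred}
\STATE Query the mean $z_s$ of the density $\mu_s$ in \eqref{eq:ew}
\STATE Form $J$ averages of $b$ samples each, and let $w$ be the median of their widths
\IF{$w<3\tau/2$}
\STATE \emph{Linear round}: average $b$ fresh samples into $\tg_s$, and set $\ell_s(x)=\lambda\ip{\tg_s}{x-z_s}$
\ELSE
\STATE \emph{Cut round}: average $B$ fresh samples into $\tg_s$, and set $\ell_s(x)=[\ip{\tg_s}{x-z_s}]_+/\tau$
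\ENDIF
\ENDFOR
\STATE \textbf{Return}: the average $\bar x$ of $z_s$ over the linear rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $\Lambda=\log(2kGD/\eps)$. With any $(\eps/2)$-inexact oracle, Algorithm~\ref{alg} satisfies $\E f(\bar x)-f(x^*)\le\eps$. It uses $O(\Lambda kd)$ rounds in expectation, and its expected number of samples is
\[
O\Big(\Lambda^2\big(kd+\rho^2\big)+\Lambda\,\frac{d\,\nu^2D^2}{k\,\eps^2}\Big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
In expectation, a cut round adds a positive constant to the sum in Lemma~\ref{lem:ew}, and a linear round adds at least $\lambda(f(z_s)-f(x^*)-3\eps/4)$. The sum never exceeds $H$. Hence there are $O(H)$ cuts in expectation, and the linear rounds are $\eps$-optimal on average. See Appendix~\ref{app:upper}.
\end{proof}

To obtain a robust method with a fixed budget, run the algorithm at accuracy $\eps/5$ and stop it if either count exceeds twenty times its bound. By Markov's inequality it fails with probability at most $1/5+1/10$. We count only oracle calls, and treat the moments of $\mu_s$ as available.

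\section{Lower Bounds}\label{sec:lower}

Both lower bounds rest on one lemma. It says that locating $q$ directions of a valley with $n$ rows takes about $nq$ bits of side information, unless there are enough samples to see through the noise.

\begin{lemma}\label{lem:track}
Let $V\in\R^{n\times p}$ have i.i.d.\ standard Gaussian entries and rows $V_i$. A procedure, whose own randomness is independent of $V$, runs for at most $S'$ rounds. In each round it receives a label from a fixed set of size $L$. The label may depend arbitrarily on $V$ and on the past, and it specifies a row $i$ and a number $\chi\in[-1,1]$. The procedure may then draw samples $\chi V_i+\zeta$ with fresh $\zeta\sim\mathcal N(0,\varsigma^2I_p)$, at most $n\varsigma^2$ of them over all rounds. Finally it outputs a matrix $Q\in\R^{p\times q}$ with orthonormal columns and a set $\mathcal E\subset\R^{n\times q}$ of volume at most $2^{-nq}$. Then
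\[
\Pr[VQ\in\mathcal E]\le L^{S'}e^{-nq}.
\]
\end{lemma}

In the next two theorems $\K$ is a ball containing a global minimizer of $f$, and queries anywhere in $\R^d$ are allowed. The noise has a fixed distribution with $\|\xi\|\le\sigma$ almost surely. Taking $\sigma=G$ thus gives bounded gradient estimates, as in the model of \citet{levy}.

\subsection{Exact oracles}

\begin{theorem}\label{thm:exact}
Let $k\ge4$ be an integer with $r\ge Ck^{5/2}\log(dT)$ and $GD/\eps\ge C\sqrt{k^3d}$. No method with budget $(S,T)$ succeeds if
\[
S\le\frac{c\,kd}{\log d}\qquad\text{and}\qquad T\le\frac{c\,d\,\nu^2D^2}{k^3\eps^2}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The objective is a maximum of $k$ pieces, each decreasing along a secret direction of $u$. Earlier pieces carry a larger multiple of $\|v-Vu\|_\infty$. To see the next piece, a query must move along the current secret direction by much more than its distance to the valley. That direction is nearly orthogonal to the queries that exposed the previous pieces. A successful method therefore locates $k/2$ directions of the valley, contradicting Lemma~\ref{lem:track}. See Appendix~\ref{app:exact}.
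\end{proof}

\subsection{Inexact oracles}

Keeping $k$ pieces in order costs the above construction a factor $k$ in accuracy. An inexact oracle can keep them in order by its choice of answers, and the resulting bound matches Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:inexact}
Let $k\ge4$ be an integer with $r\ge Ck\log(dT)$ and $GD/\eps\ge C\sqrt{kd}$. No method with budget $(S,T)$ is robust if
\[
S\le\frac{c\,kd}{\log d}\qquad\text{and}\qquad T\le\frac{c\,d\,\nu^2D^2}{k\,\eps^2}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The oracle withholds the next piece until the method has made a constant fraction of the possible progress on the current one. A further piece keeps informative queries near the intended path. The $k$ queries that make progress then have $\Omega(k)$ singular values bounded away from zero, and Lemma~\ref{lem:track} applies. See Appendix~\ref{app:inexact}.
\end{proof}

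\section{Oracle Complexity and Minibatch Sizes}\label{sec:cons}

We first consider the usual model, in which only the variance is bounded. The proofs for this section are in Appendix~\ref{app:cons}.

\begin{corollary}\label{cor:variance}
Let $\nu=\sigma$, let $d$ be large, and suppose $Cd\le GD/\eps\le d^{O(1)}$. Every successful method obeys the following bounds.
\begin{enumerate}
\item[(a)] If $S=\tO(d)$, then $T=\tOm(d\rho^2)$.
\item[(b)] If $T=\tO(\rho^2)$, then $S=\tOm(d^{13/11})$.
\item[(c)] If $1\le\rho\le d$, then $T=\tOm(d\rho^{4/13})$, regardless of $S$.
\end{enumerate}
For robust methods, (b) improves to $\tOm(d^{3/2})$ and (c) to $\tOm(d\rho^{2/3})$. Conversely, there is a robust method with $S=\tO(d)$ and $T=\tO(d+d\rho^2)$, and one with $T=\tO(d+d\rho+\rho^2)$.
\end{corollary}

Part (c) rules out the complexity $\tO(d+\rho^2)$ for $\rho=d^a$ with any $0<a<13/22$. Keeping track of the effective rank gives a full description of the budgets that robust methods can achieve.

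\begin{corollary}\label{cor:tight}
Suppose $r\ge\min\{\sqrt d,\,S/d\}$. Up to polylogarithmic factors in each inequality, a robust method with budget $(S,T)$ exists if and only if $T\ge\rho^2$ and at least one of the following holds:
\[
\text{(i)}\quad S\ge\frac{G^2D^2}{\eps^2};\qquad\qquad
\text{(ii)}\quad S\ge d\ \text{ and }\ S\,T\ge\frac{d^2\nu^2D^2}{\eps^2}.
\]
\end{corollary}

\paragraph{The critical minibatch size:}
Let $r\ge\sqrt d$ and insist on the optimal number of samples, $T=\tilde\Theta(\rho^2)$. When $\sigma=G$, the least number of rounds of a robust method is $\tilde\Theta(\min\{T,d^2/r\})$. The largest possible average minibatch size is therefore
\[
T/S=\tilde\Theta\big(\max\{1,\;Tr/d^2\}\big).
\]
The guess $T/d$ is right for isotropic noise. In general it is too large by a factor $d/r$.

\section{Discussion}\label{sec:disc}

The cost of non-smooth stochastic optimization can far exceed the sum of its deterministic and statistical costs. Noise that is concentrated in few directions can prevent a method from reusing what it has learned about all the others.

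Three questions remain. For exact oracles our bounds meet at $S=\tO(d)$, but the factors $k^{-3}$ and $k^{-1}$ in Theorems~\ref{thm:exact} and~\ref{thm:upper} separate as $k$ grows. We do not know whether a method can exploit exactness here. Under a variance bound alone, the number of rounds of a sample-optimal robust method lies between $d^{3/2}$ and $d^2$ when $\rho\ge d$, and we have not determined it. Finally, it would be useful to attain Theorem~\ref{thm:upper} with cheap updates and without knowing $\sigma$ or $\nu$.

\appendix

\section{Proofs for Section~\ref{sec:upper} (LazyEW)}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:ew}}
\begin{proof}
The set $\K'=x^*+\kappa(\K-x^*)$ lies within distance $\kappa D$ of $x^*$, and $\mu_1(\K')\ge\kappa^de^{-d/2}$. The normalizing constants in \eqref{eq:ew} telescope, so
\[
\prod_{s\le t}\E_{\mu_s}e^{-\ell_s}=\E_{\mu_1}e^{-\sum_{s\le t}\ell_s}\ge\kappa^de^{-d/2}\exp\Big(-\sum_{s\le t}\big(\ell_s(x^*)+\kappa DL_s\big)\Big).
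\]
Take logarithms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We need two facts about log-concave measures. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|>t]\le2e^{1-t}$ \citep[Section~5]{lv}. In particular $\E|Y|^j\le2e\,j!$. Consequently,
\begin{equation}\label{eq:lc}
\Pr[Y\ge1/8]\ge0.24,\qquad \log\E e^{aY}\le11a^2\quad\text{for }|a|\le1/2 .
\end{equation}
Next, $\mu_s$ and all its exponential tilts are $(d/D^2)$-strongly log-concave, so their covariances are at most $(D^2/d)I$ \citep{bl}. Hence for every $y\in\R^d$,
\begin{equation}\label{eq:bl}
|y|_s^2\le\frac{D^2\|y\|^2}{d},\qquad \log\E_{\mu_s}e^{\ip y{x-z_s}}\le\frac{D^2\|y\|^2}{2d}.
\end{equation}

\begin{proof}
Let $X_s$ be the $s$'th summand in Lemma~\ref{lem:ew}, with $L_s=\lambda\|\tg_s\|$ or $L_s=\|\tg_s\|/\tau$ according to the type of the round. Put $\Delta_s=f(z_s)-f(x^*)$. Condition on the past and on the oracle's mean $g$ in round $s$.

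If $\tg$ averages at least $b$ samples, then \eqref{eq:bl} gives $\E|\tg-g|_s^2\le\tau^2/16$. So $|\tg-g|_s\le\tau/2$ with probability at least $3/4$. By Hoeffding's inequality, the median $w$ is within $\tau/2$ of $|g|_s$ except with probability $e^{-J/8}\le\delta$. Call the round \emph{regular} in this case. A regular cut round has $|g|_s\ge\tau$, and a regular linear round has $|g|_s\le2\tau$. The samples forming $\tg_s$ are independent of $w$, and $\E\|\tg_s\|\le G+\sigma\le2G$.

\emph{Cut rounds.} Here $-\log\E_{\mu_s}e^{-\ell_s}\ge\E_{\mu_s}(1-e^{-\ell_s})\ge0$. In a regular round, $|\tg_s|_s\ge\tau/2$ with probability at least $3/4$. When this holds, \eqref{eq:lc} shows that $\ell_s\ge1/16$ on a set of $\mu_s$-measure at least $0.24$. The first term of $X_s$ thus has expectation at least $\frac34\cdot0.24\cdot(1-e^{-1/16})\ge1/100$. In any cut round, \eqref{eq:oracle} and the covariance bound give
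\[
\E\ell_s(x^*)\le\frac{\eta+\nu D/\sqrt B}{\tau}\le\frac1{400},\qquad \E\,\kappa DL_s\le\frac{\eps}{16\tau}\le\frac1{6400}.
\]

\emph{Linear rounds.} By Cauchy--Schwarz and \eqref{eq:bl},
\[
\log\E_{\mu_s}e^{-\ell_s}\le\frac12\log\E_{\mu_s}e^{-2\lambda\ip g{x-z_s}}+\frac{\lambda^2D^2}{d}\|\tg_s-g\|^2 .
\]
The last term has expectation at most $\lambda^2\tau^2$. The first is always at most $\lambda GD$. In a regular round it is at most $88\lambda^2\tau^2$ by \eqref{eq:lc}, since $4\lambda\tau\le1/2$. Note that $89\lambda^2\tau^2\le\lambda\eps/8$. Moreover, $-\E\ell_s(x^*)\ge\lambda(\Delta_s-\eps/2)$ and $\E\,\kappa DL_s\le\lambda\eps/16$.

\emph{Summing.} Irregular rounds lower these estimates by at most $\delta(1/100+\lambda GD)\le\lambda\eps/16$ in expectation. Therefore
\[
\E[X_s\mid\text{past}]\ge\E\Big[\tfrac1{200}\mathbf 1_{\text{cut}}+\lambda\big(\Delta_s-\tfrac34\eps\big)\mathbf 1_{\text{linear}}\,\Big|\,\text{past}\Big].
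\]
Sum up to round $t$ or termination, whichever comes first, and apply Lemma~\ref{lem:ew}. There are at most $N$ linear rounds. Letting $t\to\infty$, monotone convergence gives
\[
\tfrac1{200}\E[\#\text{cuts}]+\lambda\,\E\sum_{s\text{ linear}}\Delta_s\le H+\tfrac34\lambda\eps N\le\lambda\eps N\le5H .
\]
So the algorithm terminates almost surely and makes $O(H)$ cuts in expectation. Jensen's inequality gives $\E f(\bar x)-f(x^*)\le\eps$. Finally, $H=O(\Lambda d)$, $N=O(kH)$ and $J=O(\Lambda)$. The expected number of samples is $O(NJb+HB)$, which is the stated bound.
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bounds)}

\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
For each of the $L^{S'}$ label sequences, consider the run in which that fixed sequence is supplied, with the same $V$, noise and internal randomness. We stop such a run, with $\mathcal E=\emptyset$, if it tries to exceed the sample budget. The actual run coincides with one of these runs. It therefore suffices to prove the bound $e^{-nq}$ for a fixed sequence.

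With fixed labels, the likelihood of the transcript depends on $V$ only through a factor $\exp(-\|y-\chi V_i\|^2/2\varsigma^2)$ for each sample $y$. Given the transcript and the internal randomness, the rows of $V$ are thus independent Gaussians with covariances $I_p/\alpha_i$. Here $\alpha_i=1+\sum\chi^2/\varsigma^2$, summed over the samples of row $i$. The budget gives $\sum_i\alpha_i\le2n$. By the AM--GM inequality, the conditional density of $VQ$ is at most
\[
\prod_{i=1}^n(\alpha_i/2\pi)^{q/2}\le\pi^{-nq/2}.
\]
The conditional probability of $\mathcal E$ is at most $(2\sqrt\pi)^{-nq}\le e^{-nq}$.
\end{proof}

\subsection{A common reduction}

Each construction will specify $\theta\in(0,1)$ and $A\ge1$. Set
\[
m=\lceil2\theta^{-2}\log(120d^2T)\rceil,\qquad p=km,\qquad n=d-p .
\]
In both theorems, the assumption on $r$ ensures $4p\le r\le d$. Write $x=(u,v)$, with $u=(u_1,\dots,u_k)\in(\R^m)^k$ and $v\in\R^n$. Draw \emph{secrets} $a_1,\dots,a_k$ uniformly from $\{\pm m^{-1/2}\}^m$ and a standard Gaussian $V\in\R^{n\times p}$, all independently. Define
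\[
u^*=(a_1,\dots,a_k),\qquad x^*=(u^*,Vu^*),\qquad t_j=\ip{a_j}{u_j},\qquad M(x)=\|v-Vu\|_\infty .
\]
As a subgradient of $M$ we always take $\pm(-V_i,e_i)$, using the first maximizing row and sign. Each construction provides a convex function $F\ge0$ with $F(x^*)=0$, and an oracle for it.

\paragraph{Staged runs.}
For each stage $j\le k$, the construction also provides a \emph{passing condition} and an \emph{answer rule}. Both depend only on $(x,V,a_1,\dots,a_j)$. A \emph{staged run} starts at $j=1$. Each query $x$ of the method, and at the end its output, is examined at the current stage. If it passes, we record $x^{(j)}=(u^{(j)},v^{(j)}):=x$, increase $j$, and examine it again. A query that does not pass is answered by the rule of the current stage, with Gaussian noise added to the $u$-coordinates of each sample. The run halts if stage $k$ is passed.

Every answer will have the form $y+\chi A(-V_i,e_i)$ with $|\chi|\le1$ and $\|y\|\le3\sqrt k$, where $y$ has only $u$-coordinates. The triple $(y,\chi,i)$ will be determined by $x$, the secrets, and a \emph{label} listing the stage, the active piece, the row and the sign. There are at most $2d^3$ labels. At every point, $F$ will have a subgradient of the same form.

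A \emph{test} at stage $j$ is a vector $y\in\R^p$ with $\|y\|\le1$, supported on the blocks after $j$, and computed from the run so far and $(V,a_1,\dots,a_j)$. It \emph{holds} if $|\ip y{u^*}|\le\theta$. Each examination makes at most $2k$ tests. These always include the normalized nonzero blocks $u_l$, $l>j$. When they hold,
\begin{equation}\label{eq:blind}
|t_l|\le\theta\|u_l\|\qquad\text{for all }l>j .
\end{equation}

\begin{lemma}\label{lem:red}
Let $q\ge c_0k$ be an integer, where $c_0>0$ is an absolute constant. Suppose that, whenever all tests hold:
\begin{enumerate}
\item[(i)] the answers of the staged run agree with those of the oracle for $F$;
\item[(ii)] if the run halts or its output has $F\le1/8$, then the recorded points determine a pair $(Q,\mathcal E)$ as in Lemma~\ref{lem:track} with $VQ\in\mathcal E$.
\end{enumerate}
Suppose also that
\[
S\le\frac{c\,kd}{\log d},\qquad T\le\frac{c\,d\,\nu^2D^2}{kA^2\eps^2},\qquad \frac{GD}\eps\ge CA\sqrt{kd}.
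\]
Then for any method with budget $(S,T)$, some rescaled instance of $8\eps F$ is admissible and makes the method fail with probability more than $1/2$.
\end{lemma}

\begin{proof}
\emph{Scaling.} The method works in the variables $\hat u=Du/(4\sqrt k)$ and $\hat v=Dv/(8\sqrt{nk})$, with objective $f=8\eps F$. The domain is the ball of radius $D/2$ about the origin. We use the bound $\Pr[\|\mathcal N(0,I_p)\|>2\sqrt p]\le e^{-p/2}$, and note that $e^{-p/2}\le1/(120d^2T)$ and $p\le n$. With probability at least $0.99$,
\[
\|Vu^*\|\le2\sqrt{nk}\qquad\text{and}\qquad\|V_i\|\le2\sqrt p\quad\text{for all }i .
\]
In that case the minimizer lies in the ball. Also, the Lipschitz constant of $f$ and the norms of the rescaled answers are at most $224\eps A\sqrt{nk}/D\le G$. So the instance is admissible.

The noise is $\mathcal N(0,\nu^2I_p)$ on the $\hat u$-coordinates, replaced by $0$ when its norm exceeds $2\nu\sqrt p\le\sigma$. It is centered and has covariance at most $\nu^2I$. With probability at least $0.99$, none of $T$ samples is replaced. The staged run uses the same noise without replacement. In the units of $F$ and $u$, its standard deviation is $\varsigma_0=\nu D/(32\eps\sqrt k)$.

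\emph{Tests.} Until stage $j+1$ begins, the staged run does not use $a_{j+1},\dots,a_k$. By Hoeffding's inequality, each test fails with conditional probability at most $2e^{-m\theta^2/2}$. There are at most $S+1+k$ examinations. So all tests hold except with probability $4k(S+1+k)/(120d^2T)\le1/10$.

\emph{Locating the valley.} A procedure that knows the secrets can simulate the staged run from the labels and from samples $\chi V_i+\mathcal N(0,\varsigma^2I_p)$, with $\varsigma=\varsigma_0/A$. It needs one extra label for the output. It returns the pair in (ii), or an empty set if that pair is undefined. Our assumption on $T$ gives $T\le n\varsigma^2$. Since $nq\ge c_0kd/2$, Lemma~\ref{lem:track} and our assumption on $S$ give
\[
\Pr[VQ\in\mathcal E]\le(2d^3)^{S+1}e^{-nq}\le1/10 .
\]

By (i) and (ii), the method reaches $F\le1/8$ against the true oracle with probability at most $0.01+0.1+0.1$. Hence on some admissible instance it does so with probability at most $0.21/0.99<1/2$.
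\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
\begin{proof}
Take
\[
\theta^2=\frac1{8k^{3/2}},\qquad \beta=2\theta\sqrt k,\qquad \gamma=\frac1{2k},\qquad A=8k .
\]
Then $\theta\le\beta\le1$, $2\beta k\theta=1/2$ and $p=O(k^{5/2}\log(dT))$. Define the convex $1$-Lipschitz functions
\[
\omega_j(w)=\max\{\ip yw:\ \|y\|\le1,\ |\ip y{a_j}|\le\theta\}.
\]
They satisfy $\omega_j(a_j)=\theta$ and $\omega_j(w)\ge\|w-\ip w{a_j}a_j\|$. If $|\ip w{a_j}|\le\theta\|w\|$, then $\omega_j(w)=\|w\|$, and we use the subgradient $w/\|w\|$ (or $0$ at $w=0$). Otherwise we use any fixed choice depending on $(w,a_j)$. Writing $\omega_j$ for $\omega_j(u_j)$, let
\[
\phi_j=-t_j+\beta\omega_j+2\beta\sum_{l>j}\omega_l+(k+1-j)(\gamma+8M)\quad(j\le k),\qquad \phi_{k+1}=0,
\]
and $F=\max_j\phi_j$. For $j\le k$ we have $\phi_j(x^*)\le-1+2\beta k\theta+k\gamma=0$, so $F(x^*)=0$. The oracle returns the chosen subgradient of the first maximizing piece. It is exact, and its answers have the required form.

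A point passes stage $j$ if
\begin{equation}\label{eq:pass}
t_j-\beta\omega_j\ge\gamma+8M .
\end{equation}
The answer rule at stage $j$ is that of the oracle, applied to $\phi_1,\dots,\phi_j$ only and with $\omega_l$ replaced by $\|u_l\|$ for $l>j$. Let $W_j\subset\R^m$ be the span of $u^{(1)}_j,\dots,u^{(j-1)}_j$. When stage $j-1$ is passed, we also test the vectors of an orthonormal basis of $W_j$, placed in block $j$. Assume that all tests hold.

\emph{Property (i).} With $t_{k+1}=\omega_{k+1}=0$, we have
\[
\phi_l-\phi_{l+1}=(\beta\omega_l-t_l)+(\beta\omega_{l+1}+t_{l+1})+\gamma+8M .
\]
At stage $j$, \eqref{eq:blind} gives $\omega_l=\|u_l\|$ and $|t_l|\le\beta\omega_l$ for $l>j$. So the difference is positive for $l>j$. If \eqref{eq:pass} fails, it is positive for $l=j$ too. The maximizing piece then has index at most $j$, and the two answers agree.

\emph{Property (ii).} A point examined at stage $j$ has $F\ge\phi_{j+1}\ge(k-j)\gamma$. Thus $F\le1/8$ forces $j\ge3k/4$. In either case of (ii), at least $q=\lceil k/2\rceil$ stages have been passed.

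For $w\in W_j$, the tests give $|\ip{a_j}w|\le\theta\sqrt k\|w\|=\beta\|w\|/2$, and therefore $\omega_j(w)\ge\|w\|/2$. So the $2$-Lipschitz function $w\mapsto\ip{a_j}w-\beta\omega_j(w)$ is nonpositive on $W_j$. Let $h_j$ be the distance from $u^{(j)}$ to the span of $u^{(1)},\dots,u^{(j-1)}$. By \eqref{eq:pass},
\[
h_j\ge\dist(u_j^{(j)},W_j)\ge\tfrac12\big(\gamma+8M(x^{(j)})\big)>4M(x^{(j)}).
\]
Factor $[u^{(1)},\dots,u^{(q)}]=QR$, where $Q$ has orthonormal columns and $R$ is triangular with diagonal $h_1,\dots,h_q$. Then $VQ$ belongs to
\[
\mathcal E=\big\{Y\in\R^{n\times q}:\ |(YR)_{ij}-v_i^{(j)}|\le h_j/4\ \text{ for all }i,j\big\}.
\]
This set has volume $\big(\prod_j(h_j/2)\big/\det R\big)^n=2^{-nq}$. Lemma~\ref{lem:red} with $A=8k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inexact}}\label{app:inexact}
\begin{proof}
Take $\theta=1/320$ and $A=240/\theta^2$, so that $p=O(k\log(dT))$. Define the prefixes $\pi_j=(a_1,\dots,a_j,0,\dots,0)$, with $\pi_0=0$. Let
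\[
\psi_j(u)=\dist\big(u,\conv\{\pi_0,\dots,\pi_j\}\big),\qquad
F_j(x)=\max\Big\{\max_{i\le j}(1-t_i),\ \psi_j(u),\ AM(x)\Big\},
\]
and $F=F_k$. Then $F\ge0=F(x^*)$. Observe that $\|u_l\|\le\psi_j(u)$ for $l>j$.

A point passes stage $j$ if $F_j(x)\le1-2\theta$. The answer rule returns a subgradient $g$ of the first maximizing piece of $F_j$. When $\psi_j(u)>0$, let $y=\nabla\psi_j(u)$, which is a unit vector. We then also test the restriction of $y$ to the blocks $j+1,\dots,l$, for every $l>j$.

The oracle for $F$ follows the staged rules until a test fails or stage $k$ is passed. From that query on, it returns exact subgradients of $F$. Property (i) holds by definition.

\emph{The oracle is $4\theta$-inexact.} Consider an examination at stage $j$ whose tests hold, and put $\ell(x')=F_j(x)+\ip g{x'-x}$. We claim that
\begin{equation}\label{eq:minor}
\ell\le F+\theta\quad\text{everywhere}.
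\end{equation}
This is clear if the active piece is $1-t_i$ or $AM$. It is also clear if the active piece is $\psi_j$ with value $0$, where we take $g=0$. Otherwise $\ell(x')=\ip y{u'}-\max_{i\le j}\ip y{\pi_i}$. The tests give $\ip y{\pi_l}\le\ip y{\pi_j}+\theta$ for $l>j$. Hence
\[
\psi_k(u')\ge\ip y{u'}-\max_{i\le k}\ip y{\pi_i}\ge\ell(x')-\theta,
\]
which proves \eqref{eq:minor}.

Suppose now that $x$ does not pass, so $F_j(x)>1-2\theta$. For $l>j$, \eqref{eq:blind} gives
\[
1-t_l\le1+\theta\psi_j(u)\le1+\theta F_j(x)\le F_j(x)+3\theta .
\]
Since $\psi_k\le\psi_j$, it follows that $F(x)\le F_j(x)+3\theta$. Together with \eqref{eq:minor}, this shows that $g$ is a $4\theta$-subgradient of $F$ at $x$. After rescaling, $\eta=32\theta\eps=\eps/10$.

\emph{Property (ii).} If $F(x)\le1/8$, then \eqref{eq:minor} gives $F_j(x)\le1/8+\theta$ at each examination, so $x$ passes all remaining stages. In either case of (ii), all $k$ points $x^{(j)}$ are therefore recorded. Let $U=[u^{(1)},\dots,u^{(k)}]$.

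Define the linear map $\Gamma u=(t_i-t_{i+1})_{i=1}^k$, with $t_{k+1}=0$. It has operator norm at most $2$, and $\Gamma\pi_l=e_l$ for $l\ge1$. Since $\psi_j(u^{(j)})\le1$, we get $\|\Gamma u^{(j)}\|\le3$. At $u^{(j)}$, passing gives $t_j\ge2\theta$, while \eqref{eq:blind} gives $t_{j+1}\le\theta$. The $k\times k$ matrix $\Gamma U$ thus has trace at least $\theta k$ and Frobenius norm at most $3\sqrt k$.

Suppose that $q'$ of its singular values are at least $\theta/2$. The trace is at most the sum of the singular values, so
\[
\theta k\le\theta k/2+3\sqrt{q'k},\qquad\text{whence}\qquad q'\ge q:=\lceil\theta^2k/36\rceil .
\]
It follows that the top $q$ singular values of $U$ are at least $\theta/4$. Write $UP=Q\Sigma$ for this part of its singular value decomposition, and let $Y=[v^{(1)},\dots,v^{(k)}]P\Sigma^{-1}$. Passing gives $M(x^{(j)})\le1/A$ for every $j$, so
\[
\|VQ-Y\|_{\mathrm F}\le\frac{\sqrt{nk}}A\cdot\frac4\theta=\frac{\theta\sqrt{nk}}{60}\le\frac{\sqrt{nq}}{10}.
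\]
Let $\mathcal E$ be the Frobenius ball of radius $\sqrt{nq}/10$ about $Y$. Its volume is at most $(2\pi e/100)^{nq/2}\le2^{-nq}$. Since $A$ is an absolute constant, Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:cons} (Minibatch Sizes)}\label{app:cons}

Decreasing $\nu$ only shrinks the class of oracles. We may therefore apply the lower bounds with any smaller value of $\nu$.

\subsection{Proof of Corollary~\ref{cor:variance}}
\begin{proof}
We may assume $T\le d^{O(1)}$. For $4\le k\le d^{1/3}$, apply Theorem~\ref{thm:exact} with $r=Ck^{5/2}\log(dT)\le d$. Every successful method has
\[
S=\tOm(kd)\qquad\text{or}\qquad T=\tOm(d\rho^2/k^{11/2}).
\]
For (a), take $k$ to be a large enough power of $\log d$. For (b), take $k$ to be $d^{2/11}$ divided by such a power. For (c), take $k=\max\{4,\lfloor\rho^{4/13}\rfloor\}$ and use $T\ge S$.

For robust methods and $4\le k\le d^{2/3}$, Theorem~\ref{thm:inexact} with $r=Ck\log(dT)$ gives $S=\tOm(kd)$ or $T=\tOm(d\rho^2/k^2)$. Choose $k$ near $\sqrt d$ and near $\rho^{2/3}$ in the same way. The upper bounds are Theorem~\ref{thm:upper} with $k=1$ and $k=\lceil\rho\rceil$.
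\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\begin{proof}
Throughout, $\gtrsim$ hides polylogarithmic factors.

\emph{Sufficiency.} In case (i), use minibatch SGD, whose expected error is $\eta+O(GD/\sqrt S+\sigma D/\sqrt T)$. In case (ii), use Theorem~\ref{thm:upper} with $k$ equal to $S/d$ divided by a large enough polylogarithmic factor.

\emph{Necessity.} We use the two classical lower bounds, both valid for randomized methods. The first is $T=\Omega(\rho^2)$, which holds already for linear objectives with noise $\mathcal N(0,\nu^2I_{\lfloor r\rfloor})$. The second is $S\gtrsim\min\{d,G^2D^2/\eps^2\}$, which holds without noise \citep{ny,braun}.

Suppose that (i) fails by a large polylogarithmic factor. Then $S\gtrsim d$, and it remains to show $T\gtrsim d^2\rho^2/(rS)$. If $S/d>r$, our hypothesis gives $r\ge\sqrt d$. Then $rS>d^2$, and the claim follows from $T=\Omega(\rho^2)$. The same argument applies if $S\gtrsim d^2$.

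In the remaining case, take $k=\max\{4,\lceil S\log d/(cd)\rceil\}=\tO(S/d)$ and $r'=\max\{r,Ck\log(dT)\}$. Then $r'\le d$, and $r'=\tO(r)$ because $S/d\le r$. The failure of (i) gives $GD/\eps\ge C\sqrt{kd}$. Theorem~\ref{thm:inexact}, applied with effective rank $r'$, yields $T\ge cd\rho^2/(r'k)\gtrsim d^2\rho^2/(rS)$.
\end{proof}

\end{document}
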